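\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}

\title{Uniform Stability of Straight-Through Estimators:\\
A Dichotomy for Randomly Initialized Quantized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when training with a straight-through estimator (STE) is algorithmically stable for the quantized network that is actually deployed. Consider a two-layer network with $m$ quantized neurons, fixed output signs and Gaussian initialization, trained on $n$ examples for a fixed time in the feature-learning scaling. If the surrogate derivative is Lipschitz, STE has uniform stability $O(1/n+1/m)$ for every smooth loss, uniformly over the data, the dimension and the number of steps. If the surrogate derivative has a jump, the stability parameter can stay above a positive constant for all large $n$ and all $m$. Among nonnegative piecewise Lipschitz surrogate derivatives, the stable ones are therefore exactly the continuous ones. The distinction affects generalization itself: for $m\ge n$, Lipschitz surrogates have expected generalization gap $O(1/n)$, while the hard-tanh STE has a gap of order $n^{-1/2}$ on a four-point distribution. The upper bound extends to residual networks of arbitrary depth. For positive definite surrogates and convex losses, we also obtain long-horizon stability and an $O(n^{-1/2})$ excess risk for the deployed network.
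\end{abstract}

\section{Introduction}
Quantization makes neural networks cheaper to store and evaluate, but it leaves back-propagation without a useful derivative. The straight-through estimator \cite{bengio2013} keeps the quantizer in the forward pass and uses a surrogate derivative $\psi$ in the backward pass. Common choices are the identity STE $\psi\equiv1$, the ReLU STE $\psi=\1_{(0,\infty)}$ \cite{yin2019}, the hard-tanh STE $\psi=\1_{[-1,1]}$ of BinaryNet \cite{binarynet}, and the triangular surrogate of Bi-Real Net \cite{bireal}.

Most theory for STE concerns optimization or the recovery of a planted network. Ying \cite{ying2026} asked whether algorithmic stability can account for its generalization. That work shows that zero-initialized identity STE with a saturated hinge loss is subgradient descent on the latent loss $(-yu^\top x)_+$, and it bounds the on-average stability of $u$.

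This leaves the question open for the quantized predictor. Zero initialization makes the classifier linear, and the latent loss is minimized by $u=0$. More fundamentally, nearby weights need not give nearby quantized outputs, as the appendix of \cite{ying2026} illustrates. A neuron whose preactivations in two runs straddle a threshold contributes a full jump, however close the runs are. That jump then enters the update of every other neuron.

In this paper, we count the straddling neurons. At a random initialization few neurons lie near a threshold. The difficulty is to show that this persists, since each neuron helps to produce the error signals that move it. We consider all runs in which a given set of neurons may report arbitrary activations. This family contains the true run, is independent of the initial weights of those neurons, and grows with the set. These properties give a closed hierarchy of inequalities. Our contributions are the following.
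\begin{enumerate}
\item For every Lipschitz surrogate, the deployed network has uniform stability $O(1/n+1/m)$ over a fixed training time (Theorem~\ref{thm:main}). The bound holds at every width, is dimension-free, and allows each neuron to move a distance of order one. It needs no convexity, margin or distributional assumption.

\item Every surrogate with a jump is unstable at every width (Theorem~\ref{thm:jump}). This gives an exact criterion for stability (Corollary~\ref{cor:dichotomy}). For the hard-tanh STE, the expected generalization gap itself can be of order $n^{-1/2}$ (Theorem~\ref{thm:gap}).

\item For positive definite surrogates, convex losses and wide networks, stability holds over long horizons and yields an excess-risk bound against nonlinear comparators (Theorem~\ref{thm:long}).

\item For residual networks with $N$ quantized neurons and clipped backward signals, stability is $O(1/n+1/N)$, with a constant independent of the depth (Theorem~\ref{thm:deep}).
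\end{enumerate}
As in \cite{ying2026}, the outgoing weights of the neurons are fixed. Unlike that work, we require the loss to be smooth on the range of the network.

\subsection{Further discussion of related work}
\paragraph{Analyses of STE.}
Population dynamics were studied in \cite{yin2019,long2021} and finite-sample recovery in \cite{jeong2026}. Yin et al.\ \cite{yin2019} found that the identity STE can be repelled from local minima, while the ReLU and clipped ReLU STEs give descent. For sensitivity to one training example, our results rank these surrogates in the opposite order. Eamaz \cite{eamaz2026} analyzes the training loss of wide rounded networks. Eilers, Memmesheimer and Goedeke \cite{eilers2024} introduced the surrogate-gradient tangent kernel, whose first-layer part appears in Theorem~\ref{thm:long}.

\paragraph{Stability of gradient methods.}
Uniform stability is due to Bousquet and Elisseeff \cite{bousquet2002}. It was established for SGD on smooth losses in \cite{hardt2016}, and nonsmooth convex losses were treated in \cite{lei2020,bassily2020}. The results for shallow networks in \cite{richards2021,lei2022} require smooth activations. Shin and Park \cite{shin2026} study exact gradient steps followed by rounding of the parameters. To our knowledge, no earlier bound controls the stability of the output of a nonlinear STE-trained network with quantized activations.

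\paragraph{Mean-field and leave-one-out methods.}
Our scalings come from \cite{mei2018,chizat2019}. Generalization rates of order $1/n$ for regularized mean-field models appear in \cite{aminian2023}, and mean-field limits with discontinuous interactions in \cite{carrillo2019}. We do not pass through a mean-field limit, around which the output fluctuates by order $m^{-1/2}$. Our argument is a set-valued version of leave-one-out analysis \cite{ma2020}. Lemma~\ref{lem:density} is an elementary relative of the quasi-invariance of Gaussian measures under flows \cite{cruzeiro1983}.

\section{Two-layer model and STE dynamics}
Let $(x,y)\in\R^d\times\{-1,+1\}$ with $\norm x\le1$. For fixed signs $a_j\in\{-1,+1\}$ and a scale $\alpha>0$, consider
\[
f_W(x)=\frac\alpha m\sum_{j=1}^m a_j\sigma(w_j^\top x).
\]
Given a sample $S$ of size $n$, draw indices $I_1,\dots,I_T$ independently and uniformly from $[n]$. Write $(x_t,y_t)$ for the example with index $I_t$. STE with surrogate derivative $\psi:\R\to[0,1]$ is the recursion
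\begin{equation}\label{eq:ste}
w_{j,t+1}=w_{j,t}+\frac{\eta_t}{\alpha}\beta_ta_j\psi(w_{j,t}^\top x_t)x_t,
\qquad \beta_t=-\ell'(y_t,f_{W_t}(x_t)),
\end{equation}
where $\ell'$ is the derivative of the loss in its second argument. We use the notation
\[
H=\sum_{t=1}^T\eta_t,\qquad r=\frac H\alpha,\qquad q=\frac\alpha m .
\]
Thus $H$ is the training time, $r$ bounds the displacement of a neuron, and $q$ bounds its contribution to the output. The choice $\alpha=\sqrt m$ is the scaling of \cite{ying2026}, and $\alpha=1$ is the feature-learning scaling.

\begin{assumption}[Standing conditions]\label{ass:model}
The quantizer $\sigma:\R\to[0,1]$ is nondecreasing and takes finitely many values. On $[-\alpha,\alpha]$, the function $\ell'(y,\cdot)$ is $1$-Lipschitz and bounded by $1$ in absolute value. The initial weights $w_{j,1}\sim N(c_j,I_d)$ are independent of each other, of the sample and of the indices. The centers $c_j$ are arbitrary fixed vectors.
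\end{assumption}

The logistic loss satisfies this assumption. We call $\sigma=\1_{(0,\infty)}$ the binary quantizer, and we write $\gamma$ for both the standard Gaussian measure and its density.

\begin{definition}[Uniform stability \cite{bousquet2002,hardt2016}]
Let $W_t$ and $W_t'$ be the iterates on samples $S$ and $S'$ that differ in one position, with the same initialization and indices. Define
\[
\epsilon_{\rm stab}=\sup_{S,S',(x,y)}\Big|\E\big[\ell(y,f_{W_{T+1}}(x))-\ell(y,f_{W'_{T+1}}(x))\big]\Big|,
\]
where the expectation is over the initialization and the indices.
\end{definition}

\section{Anti-concentration along a prescribed signal}
Neurons interact only through the scalars $\beta_t$. Call any sequence $b=((\beta_t,x_t))_{t\le T}$ with $|\beta_t|\le1$ and $\norm{x_t}\le1$ a \emph{signal}. Let $\Phi^b_{j,t}(w)$ be the position at step $t$ of neuron $j$ when it starts at $w$ and follows the weight update in \eqref{eq:ste} with this signal.

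\begin{assumption}[Lipschitz surrogate]\label{ass:lip}
The function $\psi$ is $L$-Lipschitz, and $2L\eta_t\le\alpha$ for all $t$.
\end{assumption}

\begin{lemma}[Dimension-free density bound]\label{lem:density}
Suppose Assumptions~\ref{ass:model} and \ref{ass:lip} hold. For every deterministic signal $b$, every unit vector $x$ and every $t\le T+1$, the variable $\Phi^b_{j,t}(w_{j,1})^\top x$ has a density bounded by $\exp(2Lr+r^2/2)$.
\end{lemma}

\begin{proof}
The case $t=1$ is clear. For $t>1$, put $\theta_s=\eta_s/\alpha$ and $\theta=\sum_{s<t}\theta_s\le r$. Each update is the identity plus a $\frac12$-Lipschitz map, so it is a bi-Lipschitz bijection of $\R^d$. Almost everywhere, its Jacobian determinant is
\[
1+\theta_s\beta_sa_j\psi'(w^\top x_s)\norm{x_s}^2\ge1-L\theta_s\ge e^{-2L\theta_s}.
\]
The preimage of $c_j+v$ under $\Phi^b_{j,t}$ has the form $c_j+v-u$, where $u=\sum_{s<t}\lambda_sx_s$ and $|\lambda_s|\le\theta_s$. Hence the density of $\Phi^b_{j,t}(w_{j,1})$ at $c_j+v$ is at most $e^{2Lr}\gamma(v-u)$. By convexity of the exponential,
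\begin{align*}
\gamma(v-u)&\le\gamma(v)\exp\Big(\sum_{s<t}\theta_s|v^\top x_s|\Big)
\le\gamma(v)\sum_{s<t}\frac{\theta_s}\theta\big(e^{\theta v^\top x_s}+e^{-\theta v^\top x_s}\big)\\
&\le e^{r^2/2}\sum_{s<t}\frac{\theta_s}\theta\big(\gamma(v-\theta x_s)+\gamma(v+\theta x_s)\big).
\end{align*}
The law of the neuron is thus dominated by $2e^{2Lr+r^2/2}$ times a mixture of Gaussians with identity covariance. The marginal of that mixture along $x$ has density at most $(2\pi)^{-1/2}<\frac12$.
\end{proof}

The lemma does not apply to the signal generated by training, which depends on $w_{j,1}$. Feedback can in fact hold a neuron at its threshold (Remark~\ref{rem:sharp}).

\section{Uniform stability of the deployed network}\label{sec:main}
\begin{theorem}[Lipschitz surrogates are stable]\label{thm:main}
Suppose Assumptions~\ref{ass:model} and \ref{ass:lip} hold, and let $\Lambda=2\exp(3Lr+r^2/2)$. For all $d,n,m,T$, all neighboring samples and every test input $x$,
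\begin{equation}\label{eq:main}
\E\big|f_{W_{T+1}}(x)-f_{W'_{T+1}}(x)\big|
\le\big(e^{2\Lambda H}-1\big)\Big(\frac1n+\frac\alpha m\Big).
\end{equation}
The same bound holds for $\epsilon_{\rm stab}$.
\end{theorem}

Fix $S$ and $S'$, and let $i$ be the position where they differ.

\begin{definition}[Runs with released neurons]
Let $J\subseteq[m]$. A \emph{$J$-run} is specified by a choice of $S$ or $S'$ and by arbitrary values $h_{j,t}$ in the range of $\sigma$, for $j\in J$ and $t\le T$. It follows \eqref{eq:ste} with $f_{W_t}(x_t)$ replaced by
\[
q\sum_{j\notin J}a_j\sigma(w_{j,t}^\top x_t)+q\sum_{j\in J}a_jh_{j,t}.
\]
The \emph{tube} $\cT_J$ is the finite set of signals produced by $J$-runs.
\end{definition}

\begin{lemma}[Properties of tubes]\label{lem:tube}
The signals of the two true runs belong to $\cT_\emptyset$. The set $\cT_J$ is a function of the indices and of $(w_{j,1})_{j\notin J}$. Moreover, $\cT_J\subseteq\cT_{J\cup\{j\}}$ for every $j$.
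\end{lemma}

\begin{proof}
The first claim is the definition. The second holds because the weights of released neurons never enter the output. For the third, fix the initialization, the indices, a $J$-run and $j\notin J$. Let $h_{j,t}$ be the activations of neuron $j$ in that run. By induction on $t$, the resulting $(J\cup\{j\})$-run has the same signal.
\end{proof}

We measure the size of a tube by
\[
D_t(J)=\max_{b,b'\in\cT_J}\sum_{s<t}\eta_s\big(|\beta_s-\beta_s'|\1_{\{I_s\ne i\}}+2\cdot\1_{\{I_s=i\}}\big).
\]
The oscillation of neuron $j$ over the tube is
\[
O_{j,t}(J,x)=\max_{b,b'\in\cT_J}\big|\sigma(\Phi^b_{j,t}(w_{j,1})^\top x)-\sigma(\Phi^{b'}_{j,t}(w_{j,1})^\top x)\big|.
\]

\begin{lemma}[Straddling bound]\label{lem:straddle}
Let $x$ be deterministic or a function of the indices. Then, for $j\notin J$,
\[
\E O_{j,t}(J,x)\le\frac\Lambda\alpha\,\E D_t(J\cup\{j\}).
\]
\end{lemma}

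\begin{proof}
Put $J^+=J\cup\{j\}$. By Lemma~\ref{lem:tube}, $O_{j,t}(J,x)\le O_{j,t}(J^+,x)$. Condition on the indices and on all initial weights except $w_{j,1}$. This fixes $x$, $\cT_{J^+}$ and $D_t(J^+)$. We may assume $x\ne0$.

Take $b,b'\in\cT_{J^+}$ and any $w$, and let $\delta_s=\norm{\Phi^b_{j,s}(w)-\Phi^{b'}_{j,s}(w)}$. If $I_s\ne i$, the signals use the same input, so
\[
\delta_{s+1}\le\Big(1+\frac{L\eta_s}\alpha\Big)\delta_s+\frac{\eta_s}\alpha|\beta_s-\beta'_s|.
\]
If $I_s=i$, then $\delta_{s+1}\le\delta_s+2\eta_s/\alpha$. Consequently $\delta_t\le\delta:=e^{Lr}D_t(J^+)/\alpha$.

Fix one $b\in\cT_{J^+}$ and let $Y=\Phi^b_{j,t}(w_{j,1})^\top x$. Monotonicity gives
\[
O_{j,t}(J^+,x)\le\sigma(Y+\delta\norm x)-\sigma(Y-\delta\norm x).
\]
By Lemma~\ref{lem:density}, $Y$ has conditional density at most $e^{2Lr+r^2/2}/\norm x$. Also $\int(\sigma(u+h)-\sigma(u-h))\,du\le2h$ for $h\ge0$. The conditional expectation is therefore at most $2\delta e^{2Lr+r^2/2}=\Lambda D_t(J^+)/\alpha$.
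\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
\omega(J)=(|J|+1)q+\frac2n,\qquad \Gamma_t=\max_{J\subseteq[m]}\frac{\E D_t(J)}{\omega(J)}.
\]
Since $\omega(J\cup\{j\})\le2\omega(J)$ and $qm=\alpha$, Lemma~\ref{lem:straddle} gives
\begin{equation}\label{eq:osc}
q\sum_{j\notin J}\E O_{j,t}(J,x)\le2\Lambda\Gamma_t\,\omega(J).
\end{equation}
Let $x_t$ be the input drawn from $S$. If $I_t\ne i$, all $J$-runs use the same example at step $t$. Their outputs lie in $[-\alpha,\alpha]$ and differ by at most $q|J|+q\sum_{j\notin J}O_{j,t}(J,x_t)$. Because $\ell'$ is $1$-Lipschitz,
\[
D_{t+1}(J)\le D_t(J)+\eta_t\Big(q|J|+q\sum_{j\notin J}O_{j,t}(J,x_t)+2\cdot\1_{\{I_t=i\}}\Big).
\]
Take expectations, apply \eqref{eq:osc}, and divide by $\omega(J)$. This yields
\[
\Gamma_{t+1}\le(1+2\Lambda\eta_t)\Gamma_t+\eta_t .
\]
As $\Gamma_1=0$, we obtain $\Gamma_{T+1}\le(e^{2\Lambda H}-1)/(2\Lambda)$. Finally, Lemma~\ref{lem:straddle} with $J=\emptyset$ shows that
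\[
\E\big|f_{W_{T+1}}(x)-f_{W'_{T+1}}(x)\big|
\le q\sum_{j=1}^m\E O_{j,T+1}(\emptyset,x)
\le\Lambda\Gamma_{T+1}\Big(2q+\frac2n\Big).
\]
This proves \eqref{eq:main}. The bound on $\epsilon_{\rm stab}$ follows from $|\ell'|\le1$.
\end{proof}

\begin{remark}
If $\alpha=\sqrt m$ and $H\le\sqrt m$, the bound is $(e^{CH}-1)(n^{-1}+m^{-1/2})$, with $C$ depending only on $L$. For $\eta_t=c/t$ the prefactor is then polynomial in $T$, as for smooth nonconvex SGD \cite{hardt2016}. If $\alpha=1$, our constant is doubly exponential in $H^2$. For the identity STE, $\Phi^b_{j,t}$ is a translation, so one may take $\Lambda=1$ in every scaling.
\end{remark}

\section{Instability of discontinuous surrogates}\label{sec:jump}
A jump in $\psi$ can collect a positive fraction of the neurons at one location, where a single example decides all of their activations. This happens even without feedback through the loss.

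\begin{assumption}[Unsaturated hinge regime]\label{ass:hinge}
The quantizer is binary, $d=2$, $\alpha=1$, $c_j=0$, and $\ell(y,f)=(2-yf)_+$. The step size is $\eta=H/T$ for a fixed $H>0$.
\end{assumption}

Here $|f_W|\le1$, so Assumption~\ref{ass:model} holds and $\beta_t=y_t$. The law of each neuron then depends only on its sign and on the sample.

Call a bounded function $V$ \emph{piecewise Lipschitz} if there is a finite set $\cZ$ such that $V$ is Lipschitz on each component of $\R\setminus\cZ$ and equals a one-sided limit at each point of $\cZ$. For $s\notin\cZ$ with $V(s)\ge0$, put
\[
Z_V(s,\tau)=\sup\Big\{z\ge s:\int_s^z\frac{du}{V(u)_+}\le\tau\Big\}.
\]
When $V(s)<0$, define $Z_V(s,\tau)\le s$ symmetrically. This path solves $\dot z=V(z)$, and it stops at a jump unless the limit on the far side points strictly onward. The formula shows that $V\le V'$ implies $Z_V\le Z_{V'}$. We need a one-dimensional case of the usual convergence to Filippov solutions \cite{filippov1988}.

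\begin{lemma}[Small-step limit]\label{lem:flow}
Let $V$ be piecewise Lipschitz. For each $T$, let $s_1=s\notin\cZ$ and $s_{t+1}=s_t+\eta U_t$, where $\eta=H/T$ and $|U_t|\le1$. Suppose that $\max_t|\E[U_t\mid\text{past}]-V(s_t)|\to0$ in probability as $T\to\infty$. Then $\max_{t\le T}|s_{t+1}-Z_V(s,\eta t)|\to0$ in probability.
\end{lemma}

\begin{proof}
By Doob's inequality, the maximum of the martingale part has second moment at most $4H^2/T$. From any subsequence, extract one along which this maximum and the drift error vanish almost surely. The interpolated paths are $1$-Lipschitz, hence relatively compact. Every limit $z$ starts at $s$, and at almost every time $\dot z$ lies between $V(z-)$ and $V(z+)$.

Such a path is unique until it reaches some $z_0\in\cZ$, say from the left. Then $V(z_0-)>0$, since otherwise a Lipschitz field could not reach $z_0$ in finite time. In particular, the path cannot return to the left. If $V(z_0+)>0$, it crosses immediately and continues uniquely. If $V(z_0+)\le0$, Gronwall's inequality prevents it from leaving $z_0$. Thus $z=Z_V(s,\cdot)$.
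\end{proof}

\begin{theorem}[Every jump destroys stability]\label{thm:jump}
Suppose Assumption~\ref{ass:hinge} holds and $\psi:\R\to[0,1]$ is piecewise Lipschitz but not continuous. There is $c=c(\psi,H)>0$ such that, for all sufficiently large $n$ and all $T\ge T_0(n,\psi,H)$,
\[
\epsilon_{\rm stab}\ge c
\]
for every width $m$ and every choice of output signs.
\end{theorem}

\begin{proof}
Negating all labels and output signs preserves the trajectories and negates $f_W$. We may therefore assume that at least half of the signs are $+1$. For a neuron with sign $+1$ and first coordinate $s$, an example $(\lambda e_1,y)$ contributes $y\lambda\psi(\lambda s)/n$ to the drift of $s$.

We first find a point $s_*\ge0$ and functions $P$ and $B\ge0$ such that
\[
P(s_*-)>P(s_*+),\qquad B(s_*-)=B(s_*+)>0,
\]
where $P/n$ is the drift of one example and $B/n$ is the drift of at most two.
\begin{itemize}
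\item If $\psi$ jumps at $0$, take $s_*=0$, $P=\pm\psi$ and $B(s)=\psi(s)+\psi(-s)$.
\item Otherwise, let $z_0\ne0$ be a jump and let $z_1\ne0$ be a continuity point with $\psi(z_1)>0$. Put $s_*=\max\{|z_0|,|z_1|\}$ and $\lambda_k=z_k/s_*$. Take $P(s)=\pm\lambda_0\psi(\lambda_0s)$ and $B(s)=|\lambda_1|\psi(\lambda_1s)$.
\end{itemize}
In both cases the label is chosen so that $P$ jumps downward at $s_*$.

Let $n_0=\lfloor c_0n\rfloor$ and $V_k=(n_0P+kB)/n$ for $k\in\mathbb Z$. Negative values of $k$ are realized by reversing labels. Choose the largest $k$ with $V_k(s_*+)\le0$. Then $|k|\le n_0/B(s_*+)+1$. For a small constant $c_0$ and large $n$, each of $V_k$ and $V_{k+1}$ is therefore realized by at most $n/2$ examples.

Since $V_k(s_*+)>-2/n$, the left limit $V_k(s_*-)$ is bounded below by a positive constant. The break points and the Lipschitz bounds do not depend on $n$. Hence there is an interval $I=(s_*-c_1,s_*)$, independent of $n$, from which both flows reach $s_*$ by time $H/2$. The first flow stops there and the second crosses. For some $\delta=\delta(n)>0$, this gives
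\begin{equation}\label{eq:split}
Z_{V_k}(s,H)=s_*,\qquad Z_{V_{k+1}}(s,H)\ge s_*+\delta\qquad(s\in I).
\end{equation}

Let $S$ and $S'$ realize $V_k$ and $V_{k+1}$, respectively, in the first coordinate. If $s_*>0$, let both realize $V_k$ in the second coordinate. If $s_*=0$, leave the second coordinate untrained. Pad with zero inputs, so that the samples differ in at most two positions. For large $T$, each coordinate update is piecewise bi-Lipschitz and preserves absolute continuity. The values of the drifts at break points are thus irrelevant, and Lemma~\ref{lem:flow} applies to almost every start.

As $T\to\infty$, a neuron converges in probability to a limit $(Z,Y)$ on $S$ and $(Z',Y)$ on $S'$. Because $B\ge0$, we have $Z'\ge Z$ for sign $+1$ and $Z'\le Z$ for sign $-1$. The drift of the second coordinate is Lipschitz near $0$, so at most one starting point ends at $0$, and $\Pr\{Y=0\}=0$. For all but countably many $\kappa$, the events $Z=\kappa Y$ and $Z'=\kappa Y$ are therefore null for both signs.

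Choose such a $\kappa$ and test at the unit vector proportional to $e_1-\kappa e_2$. In the limit, every neuron contributes nonnegatively to $\E[f_{W'_{T+1}}-f_{W_{T+1}}]$. A neuron with sign $+1$ contributes $\Pr\{Z<\kappa Y<Z'\}/m$. If $s_*>0$, take $\kappa\in(1,1+\delta/s_*)$, so that this probability is at least $\gamma(I)^2$ by \eqref{eq:split}. If $s_*=0$, take $\kappa\in(0,\delta)$, so that it is at least $\gamma(I)\gamma((0,1))$.

The expected outputs thus differ by a positive constant independent of $n$. One of the at most two replacements accounts for half of this difference. Only two neuron laws are involved, so $T_0$ does not depend on $m$.
\end{proof}

\begin{corollary}[Stability dichotomy]\label{cor:dichotomy}
Under Assumption~\ref{ass:hinge}, let $\psi:\R\to[0,1]$ be piecewise Lipschitz. Then $\limsup_{T\to\infty}\epsilon_{\rm stab}$ tends to zero as $n,m\to\infty$ if and only if $\psi$ is continuous. In that case it is $O(1/n+1/m)$, and this rate holds in every dimension and for every loss and quantizer allowed by Assumption~\ref{ass:model}.
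\end{corollary}

\begin{proof}
A continuous piecewise Lipschitz function is Lipschitz. Apply Theorems~\ref{thm:main} and \ref{thm:jump}.
\end{proof}

\begin{remark}[What cannot be improved]\label{rem:sharp}
Take $n$ even, all signs $+1$, and $T\to\infty$.

(i) The rate $1/n$ and at least exponential growth in $H$ are necessary. Under Assumption~\ref{ass:hinge}, let $\psi(s)$ be $(1+s)/2$ clipped to $[0,1]$. Give $(e_1,-1)$ and $(-e_1,-1)$ the frequencies $(1-p)/2$ and $(1+p)/2$. The drift on $[-1,1]$ is $(p-s)/2$. Comparing $p=0$ with $p=2/n$ at the input $e_1$ gives $\liminf_T\epsilon_{\rm stab}\ge\gamma\big((0,\min\{1,2(e^{H/2}-1)/n\})\big)$.

(ii) Some width term is necessary. Take $m=1$, $\psi\equiv1$ and the loss $(y-f)^2/4$. Let all inputs equal $e_1$, with mean label $\bar y$. The drift is $(\bar y-\sigma(s))/2$. Starts in $(0,H/4)$ stop at $0$ when $\bar y=0$ and cross it when $\bar y=-2/n$. Testing along $e_1-\kappa e_2$ as above bounds $\epsilon_{\rm stab}$ below independently of $n$. We do not claim that the power of $m$ in \eqref{eq:main} is optimal.
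\end{remark}

\section{Generalization and excess-risk bounds}
Let the sample be i.i.d. Write $\cR(f)=\E\ell(y,f(x))$ for the population risk and $\cR_S(f)$ for the empirical risk.

\begin{corollary}[Generalization of the deployed network]\label{cor:gen}
Under the assumptions of Theorem~\ref{thm:main}, let $\epsilon$ be the right side of \eqref{eq:main} and let $f=f_{W_{T+1}}$. Then $|\E[\cR(f)-\cR_S(f)]|\le\epsilon$. Moreover, for every $\rho>0$,
\[
\E\Pr\{yf(x)\le0\}\le\E\Big[\frac1n\sum_{(x,y)\in S}\1_{\{yf(x)<\rho\}}\Big]+\frac\epsilon\rho .
\]
\end{corollary}

\begin{proof}
Exchanging a training example with an independent copy writes the expected gap of any loss as its expected change under one replacement \cite[Theorem 2.2]{hardt2016}. Apply \eqref{eq:main} to $\ell$ and to the $1/\rho$-Lipschitz loss $\min\{1,(1-yf/\rho)_+\}$.
\end{proof}

For $\alpha=1$, fixed $H$ and $m\ge n$, the expected gap is $O(1/n)$. The hard-tanh STE violates this rate whenever the number of passes diverges.

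\begin{theorem}[A slower rate for the hard-tanh STE]\label{thm:gap}
Suppose Assumption~\ref{ass:hinge} holds and $\psi=\1_{[-1,1]}$. Let $x^\circ=(e_1-e_2)/\sqrt2$. Give each of $(e_1,1)$ and $(e_2,1)$ probability $1/3$, and each of $(x^\circ,\pm1)$ probability $1/6$. If $n\to\infty$ and $T/n\to\infty$, then, uniformly in the width,
\[
\E\big[\cR(f_{W_{T+1}})-\cR_S(f_{W_{T+1}})\big]=\frac{\gamma(I)^2+o(1)}{\sqrt{6\pi n}},
\qquad I=\big(\max\{-1,1-H/3\},1\big).
\]
\end{theorem}

\begin{proof}
Let $p_1,p_2$ be the empirical frequencies of $e_1,e_2$. Let $\xi$ be the frequency of $(x^\circ,1)$ minus that of $(x^\circ,-1)$. The substitution $w\mapsto-w$ shows that neurons of both signs contribute equally to the expected gap. It therefore equals
\begin{equation}\label{eq:gap}
\E\big[(p_1-\tfrac13)\sigma(w^1)+(p_2-\tfrac13)\sigma(w^2)+\xi\,\sigma(w^1-w^2)\big],
\end{equation}
where $(w^1,w^2)$ is the final position of a neuron with sign $+1$. Given $S$, its drift is
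\[
\Big(p_1\psi(w^1)+\tfrac{\xi}{\sqrt2}\psi(w^\top x^\circ),\;
p_2\psi(w^2)-\tfrac{\xi}{\sqrt2}\psi(w^\top x^\circ)\Big).
\]
By Lemma~\ref{lem:flow}, each coordinate converges uniformly to the flow of $\psi/3$.

The variables $\sqrt n(p_k-\frac13)$ and $\sqrt n\,\xi$ are centered, bounded in $L^2$, and independent of the start. By Cauchy--Schwarz, an activation that converges in probability to a function of the start contributes $o(n^{-1/2})$ to \eqref{eq:gap}. This covers the first two terms. It also covers the third term for starts outside $I^2$, where the limiting coordinates are almost surely distinct.

Fix a start in $I^2$. Choose $H_0<H$ strictly later than the times at which both limiting coordinates reach $1$. With probability tending to one, $\psi(w^\top x^\circ)=1$ throughout $[H_0,H]$. Let $M_*$ be the maximal norm of the martingale part, so that $\E M_*^2\le4H^2/T=o(1/n)$.

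Suppose $\xi>0$. The second coordinate has nonpositive drift above $1$, so it never exceeds $1+\eta+2M_*$. The first has nonnegative drift everywhere and drift at least $p_1$ on $[-1,1]$. Outside an event of vanishing probability, it exceeds $1$ before time $H_0$, and its final value is at least $1+(H-H_0-\eta)\xi/\sqrt2-2M_*$. The case $\xi<0$ is symmetric.

Since $\sqrt n\,\xi$ converges in law to $N(0,1/3)$, we conclude that $\sigma(w^1-w^2)=\1_{\{\xi>0\}}$ with probability tending to one. Thus \eqref{eq:gap} equals $\gamma(I)^2\E\xi_++o(n^{-1/2})$, and $\sqrt n\,\E\xi_+\to(6\pi)^{-1/2}$.
\end{proof}

We next remove the exponential dependence on $H$ when the neurons move little. Suppose $\psi$ is positive definite, that is, $\psi(s)=\int\cos(\lambda s)\,\nu(d\lambda)$ for a finite positive measure $\nu$. The identity, triangular and $\operatorname{sech}^2$ surrogates have this form. For unit vectors with $\rho=x^\top x'$, define
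\[
K(x,x')=\frac{\rho}{\sqrt{2\pi}}\,\E_{g\sim\gamma}\psi\big(\sqrt{1-\rho^2}\,g\big)
=\frac{\rho}{\sqrt{2\pi}}\int e^{-\lambda^2(1-\rho^2)/2}\,\nu(d\lambda).
\]
This is a power series in $\rho$ with nonnegative coefficients. Hence $K$ is a positive semidefinite kernel with $K(x,x)\le1$. Denote its reproducing kernel Hilbert space by $\mathcal H_K$.

\begin{theorem}[Long horizons and excess risk]\label{thm:long}
Suppose Assumption~\ref{ass:model} holds with the binary quantizer, $c_j=0$ and unit-norm inputs. Let $\ell(y,\cdot)$ be convex and satisfy the derivative bounds on all of $\R$. Let $\psi$ be $L$-Lipschitz and positive definite. Assume $n\ge3$, $\eta_t\le1$ and $\max\{1,q\log n\}\le H\le\alpha$. For a constant $C_L$ depending only on $L$, put
\[
\zeta=C_L\big(H^{3/4}(q\log n)^{1/4}+H^2/\alpha\big).
\]
Then $\epsilon_{\rm stab}\le2H/n+4\sqrt H\zeta$. If also $\sum_ja_j=0$ and $\tau$ is drawn independently with $\Pr\{\tau=t\}=\eta_t/H$, then every $v\in\mathcal H_K$ satisfies
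\[
\E\cR(f_{W_\tau})-\cR(v)\le\frac{\norm v_K^2+\sum_t\eta_t^2}{2H}+\frac{2H}n+5\sqrt H\zeta+\frac{\alpha}{2\sqrt m}.
\]
For $m\ge n^7$, $\alpha=m^{1/4}$, any $T\ge n$ and $\eta_t=\sqrt n/T$, this is $O((1+\norm v_K^2)/\sqrt n)$.
\end{theorem}

\begin{proof}
Let $u_t=\sum_{s<t}\eta_s\beta_sK(x_s,\cdot)$. Lemma~\ref{lem:linear} in the appendix gives, for both runs and all $t$,
\[
|f_{W_t}(x)-f_{W_1}(x)-u_t(x)|\le\mathcal E(x),\qquad\E\,\mathcal E(x)^2\le\zeta^2,
\]
where $\mathcal E(x)$ does not depend on the indices.

Suppose $I_t\ne i$ and put $\delta=\beta_t-\beta_t'$. Convexity and smoothness imply $\delta\,(f_{W_t}-f_{W_t'})(x_t)\le-\delta^2$. Therefore
\[
\norm{u_{t+1}-u'_{t+1}}_K^2-\norm{u_t-u'_t}_K^2
\le-2\eta_t\delta^2+4\eta_t|\delta|\mathcal E(x_t)+\eta_t^2\delta^2
\le4\eta_t\mathcal E(x_t)^2 .
\]
If $I_t=i$, the distance increases by at most $2\eta_t$. By induction,
\[
\norm{u_t-u_t'}_K\le2\sum_{s<t}\eta_s\1_{\{I_s=i\}}+2\Big(\sum_{s<t}\eta_s\mathcal E(x_s)^2\Big)^{1/2}.
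\]
Thus $\E|f_{W_t}(x)-f_{W'_t}(x)|\le2H/n+2\sqrt H\zeta+2\zeta$ for every $t$. This proves the stability bound, for $W_\tau$ as well as for the last iterate.

Convexity also gives $\beta_t(f_{W_t}-v)(x_t)\le\ell(y_t,v(x_t))-\ell(y_t,f_{W_t}(x_t))$. Hence
\begin{align*}
\norm{u_{t+1}-v}_K^2\le{}&\norm{u_t-v}_K^2+\eta_t^2+2\eta_t\big(\mathcal E(x_t)+|f_{W_1}(x_t)|\big)\\
&-2\eta_t\big(\ell(y_t,f_{W_t}(x_t))-\ell(y_t,v(x_t))\big).
\end{align*}
Balanced signs give $\E|f_{W_1}(x)|\le\alpha/(2\sqrt m)$. Summing and taking expectations bounds $\E\cR_S(f_{W_\tau})-\cR(v)$. Adding the generalization gap, as in Corollary~\ref{cor:gen}, completes the proof.
\end{proof}

\section{Stability of deep residual networks}
Arrange $N$ neurons in $M$ layers of arbitrary sizes, and let $l(j)$ be the layer of neuron $j$. Fix vectors $a_j,v\in\R^d$ of norm at most one. With $\tilde x=(x,1)$ and $w_j\in\R^{d+1}$, the forward pass is
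\[
x^0=x,\qquad x^l=x^{l-1}+\frac1N\sum_{l(j)=l}a_j\sigma(w_j^\top\tilde x^{l-1}),\qquad f_W(x)=v^\top x^M.
\]
The backward pass starts from $p^M=-\ell'(y,f_W(x))v$ and computes
\[
g_j=\operatorname{clip}(a_j^\top p^{l(j)})\,\psi(w_j^\top\tilde x^{l(j)-1}),
\qquad p^{l-1}=p^l+\frac1N\sum_{l(j)=l}g_j\bar w_j .
\]
Here $\bar w_j$ omits the bias coordinate and $\operatorname{clip}$ projects onto $[-1,1]$. The update adds $\eta_tg_j\tilde x^{l(j)-1}$ to $w_j$. Apart from the clipping, which keeps the weights bounded, this is STE back-propagation with learning rate $N\eta_t$.

\begin{theorem}[Depth-independent stability]\label{thm:deep}
Let $\sigma$ and $\ell$ be as in Assumption~\ref{ass:model}, with the loss bounds holding on $[-2,2]$. Let $\psi:\R\to[0,1]$ be $L$-Lipschitz and let $10L\eta_t\le1$. Suppose the initial weights are independent, have norm at most $R_0$, and have densities bounded by $\varrho_0$. Then
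\[
\epsilon_{\rm stab}\le C\Big(\frac1n+\frac1N\Big),
\]
where $C$ depends only on $d,H,L,R_0,\varrho_0$.
\end{theorem}

\begin{proof}
We always have $\norm{x^l}\le2$, $1\le\norm{\tilde x^l}\le\sqrt5$ and $\norm{w_j}\le R:=R_0+\sqrt5H$. Treat evaluation at the test input as a forward pass at step $T+1$.

A $J$-run uses $S$ or $S'$. At every step and for each $j\in J$, it replaces the activation by an arbitrary number in $[0,1]$ and $g_j\bar w_j$ by an arbitrary vector of norm at most $R$. The bounds above still hold. Let $\cT_J$ be the set of resulting arrays $(x_t^l,p_t^l)$. Lemma~\ref{lem:tube} holds with the same proof. Let $X_t^l(J)$ and $P_t^l(J)$ be the diameters of $x_t^l$ and $p_t^l$ over $\cT_J$. As suprema over Borel families, they are universally measurable. Define
\[
D_t^l(J)=\sum_{s<t}\eta_s\big(X_s^{l-1}(J)+P_s^l(J)\big),
\qquad [Y]=\max_J\frac{\E Y(J)}{(|J|+1)/N+1/n},
\]
and put $\Gamma_t=\max_l[D_t^l]$.

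The update direction of neuron $j$ is Lipschitz in $(w_j,x^{l(j)-1},p^{l(j)})$. From any admissible start, its positions under two arrays in $\cT_J$ therefore differ by at most $CD_t^{l(j)}(J)$. Under a fixed array, the determinant calculation of Lemma~\ref{lem:density} bounds its density by $\varrho_0e^{10LH}$. Its preactivation then has density at most $\varrho_0e^{10LH}(2R)^d$.

For $j\notin J$, release $j$ and condition on the other neurons, as in Lemma~\ref{lem:straddle}. The expected oscillation of its activation over $\cT_J$ is at most
\[
C\,\E\big[D_t^{l(j)}(J\cup\{j\})+X_t^{l(j)-1}(J\cup\{j\})\big].
\]
Adding $j$ to $J$ at most doubles the denominator in $[\,\cdot\,]$. Released neurons contribute at most $|J|/N$ to a forward diameter, and the input contributes at most $2/n$ in expectation. Summing the forward recursion gives
\[
[X_t^l]\le2+\frac CN\sum_{l(j)\le l}\big(\Gamma_t+[X_t^{l(j)-1}]\big).
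\]
The message $g_j\bar w_j$ is Lipschitz in the same three variables. For $t\le T$, the backward recursion thus gives
\[
[P_t^{l}]\le C+[X_t^M]+\frac CN\sum_{l(j)>l}\big(\Gamma_t+[X_t^{l(j)-1}]+[P_t^{l(j)}]\big).
\]
In each recursion the coefficients $C/N$ sum to at most $C$. Discrete Gronwall over the layers, first forward and then backward, bounds all $[X_t^l]$ and $[P_t^l]$ by $C(1+\Gamma_t)$, independently of $M$. Hence $\Gamma_{t+1}\le\Gamma_t+C\eta_t(1+\Gamma_t)$, and so $\Gamma_{T+1}\le e^{CH}$. The resulting bound on $\E X_{T+1}^M(\emptyset)$ proves the theorem.
\end{proof}

\begin{remark}
Fixed outgoing weights are essential to our argument. If they are trained, the activations of a neuron affect its own motion at order one, and releasing it is no longer a small perturbation. We leave that case open.
\end{remark}

\appendix
\section{Uniform linearization of the quantized output}
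\begin{lemma}\label{lem:linear}
In the setting of Theorem~\ref{thm:long}, fix a set $\mathcal X$ of at most $n+1$ unit vectors and a unit vector $x$. There is a function $\mathcal E(x)$ of the initialization with $\E\,\mathcal E(x)^2\le\zeta^2$ such that, for every $t\le T+1$ and every signal $b$ with inputs in $\mathcal X$,
\[
\Big|q\sum_ja_j\sigma(\Phi^b_{j,t}(w_{j,1})^\top x)-f_{W_1}(x)-\sum_{s<t}\eta_s\beta_sK(x_s,x)\Big|\le\mathcal E(x).
\]
\end{lemma}

\begin{proof}
Constants may depend on $L$. Write $w_{j,1}=a_jg_jx+w_j^\perp$, where $g_j$ is standard Gaussian and independent of $w_j^\perp\perp x$. Put
\[
V(w)=\alpha^{-1}\sum_{s<t}\eta_s\beta_s\psi(w^\top x_s)\,x_s^\top x .
\]
This function lies in the convex hull $\mathcal V$ of the functions $\pm r\psi(w^\top x')\,x'^\top x$ with $x'\in\mathcal X$.

A neuron with $|g_j|>r$ never changes its activation at $x$. Every other neuron stays within $2r$ of $w_j^\perp$, so
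\[
|a_j\Phi^b_{j,t}(w_{j,1})^\top x-g_j-V(w_j^\perp)|\le2Lr^2.
\]
For $0<\delta\le r$, let $\sigma_\delta(u)=\min\{1,u_+/\delta\}$ and $\delta'=\delta+2Lr^2$. Almost surely, the change in the output lies between $q\sum_jh^-_{j,V}$ and $q\sum_jh^+_{j,V}$, where
\[
h^\pm_{j,V}=\sigma_\delta\big(g_j+V(w_j^\perp)\pm\delta'\big)-\sigma(g_j).
\]
Integrating over $g_j$ gives $\E h^\pm_{j,V}=\E V(w_j^\perp)/\sqrt{2\pi}+O(\delta+r^2)$. By the definition of $K$, the main term equals $\alpha^{-1}\sum_{s<t}\eta_s\beta_sK(x_s,x)$.

Since $r\le1$, the functions $h^\pm_{j,V}$ vanish unless $|g_j|\le Cr$. Let $\chi_j$ be the indicator of that event. Then $h^\pm_{j,V}-h^\pm_{j,0}$ is a $1/\delta$-Lipschitz function of $\chi_jV(w_j^\perp)$ that vanishes at zero. By the contraction inequality \cite[Theorem 4.12]{ledoux1991}, composing with such functions multiplies the $L^2$ norm of a Rademacher supremum by at most $2/\delta$. With independent random signs $\varepsilon_j$, symmetrization therefore gives
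\begin{align*}
\Big\|\sup_{V\in\mathcal V}\Big|\sum_j(h^\pm_{j,V}-\E h^\pm_{j,V})\Big|\Big\|_{L^2}
&\le C\sqrt{mr}+\frac C\delta\Big\|\sup_{V\in\mathcal V}\Big|\sum_j\varepsilon_j\chi_jV(w_j^\perp)\Big|\Big\|_{L^2}\\
&\le\frac{Cr}\delta\sqrt{mr\log n}.
\end{align*}
The last step uses the sub-Gaussian maximal inequality over the at most $2n+2$ generators of $\mathcal V$, together with $\E\sum_j\chi_j\le Cmr$.

The total error has $L^2$ norm at most $C\big(\alpha\delta+H^2/\alpha+H^{3/2}\sqrt{q\log n}/(\alpha\delta)\big)$. Choose $\alpha\delta=H^{3/4}(q\log n)^{1/4}$, which is admissible because $q\log n\le H$.
\end{proof}

\small
\begin{thebibliography}{99}
\bibitem{aminian2023} G.~Aminian, S.~N.~Cohen, and \L.~Szpruch. Mean-field analysis of generalization errors. \emph{arXiv:2306.11623}, 2023.
\bibitem{bassily2020} R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In \emph{NeurIPS}, 2020.
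\bibitem{bengio2013} Y.~Bengio, N.~L\'eonard, and A.~Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. \emph{arXiv:1308.3432}, 2013.
\bibitem{bousquet2002} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem{carrillo2019} J.~A.~Carrillo, Y.-P.~Choi, M.~Hauray, and S.~Salem. Mean-field limit for collective behavior models with sharp sensitivity regions. \emph{J. Eur. Math. Soc.}, 21, 2019.
\bibitem{chizat2019} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. In \emph{NeurIPS}, 2019.
\bibitem{binarynet} M.~Courbariaux, I.~Hubara, D.~Soudry, R.~El-Yaniv, and Y.~Bengio. Binarized neural networks. \emph{arXiv:1602.02830}, 2016.
\bibitem{cruzeiro1983} A.~B.~Cruzeiro. \'Equations diff\'erentielles sur l'espace de Wiener et formules de Cameron--Martin non-lin\'eaires. \emph{J. Funct. Anal.}, 54, 1983.
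\bibitem{eamaz2026} A.~Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. \emph{arXiv:2612.41547}.
\bibitem{eilers2024} L.~Eilers, R.-M.~Memmesheimer, and S.~Goedeke. A generalized neural tangent kernel for surrogate gradient learning. In \emph{NeurIPS}, 2024.
\bibitem{filippov1988} A.~F.~Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{hardt2016} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
\bibitem{jeong2026} H.~Jeong, J.~Xin, and P.~Yin. Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. \emph{arXiv:2505.18113}, 2025.
\bibitem{ledoux1991} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{lei2022} Y.~Lei, R.~Jin, and Y.~Ying. Stability and generalization analysis of gradient methods for shallow neural networks. In \emph{NeurIPS}, 2022.
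\bibitem{lei2020} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020.
\bibitem{bireal} Z.~Liu, B.~Wu, W.~Luo, X.~Yang, W.~Liu, and K.-T.~Cheng. Bi-Real Net: Enhancing the performance of 1-bit CNNs with improved representational capability and advanced training algorithm. In \emph{ECCV}, 2018.
\bibitem{long2021} Z.~Long, P.~Yin, and J.~Xin. Learning quantized neural nets by coarse gradient method for nonlinear classification. \emph{Res. Math. Sci.}, 8:48, 2021.
\bibitem{ma2020} C.~Ma, K.~Wang, Y.~Chi, and Y.~Chen. Implicit regularization in nonconvex statistical estimation. \emph{Found. Comput. Math.}, 20, 2020.
\bibitem{mei2018} S.~Mei, A.~Montanari, and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 115, 2018.
\bibitem{richards2021} D.~Richards and I.~Kuzborskij. Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. In \emph{NeurIPS}, 2021.
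\bibitem{shin2026} J.~Shin and S.~Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. \emph{arXiv:2606.06934}, 2026.
\bibitem{yin2019} P.~Yin, J.~Lyu, S.~Zhang, S.~Osher, Y.~Qi, and J.~Xin. Understanding straight-through estimator in training activation quantized neural nets. In \emph{ICLR}, 2019.
\bibitem{ying2026} Y.~Ying. Stability and generalization of straight-through estimators for training two-layer quantized neural networks. \emph{arXiv:2609.06430}, 2026.
\end{thebibliography}
\end{document}
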